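# Participation ratio of a deformed random matrix: the exact range of the replica formula and the law at the condensation point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the lowest eigenvector of a GOE matrix whose diagonal is shifted by arbitrary fields. Ikeda's replica calculation assigns a weight $q_i$ to each site and, with a Gaussian approximation, predicts the participation ratio. We determine how far this prediction extends. It is always correct up to a tight random factor. It is asymptotically exact if and only if $\max q_i^2/\sum q_i^2\to0$, and too small by a factor of three if and only if $\max q_i^{3/2}/\sum q_i^{3/2}\to1$. Away from these two regimes, a lower bound on the fluctuations excludes every deterministic formula. We then find the limit law of the participation ratio at the condensation point, for independent fields with density proportional to $h^n$, $n>1$. For $2\le n<3$ its rescaled inverse is a stable variable. For $1<n<2$ the Gaussian approximation itself fails. We also construct condensates that are shared randomly among infinitely many sites.

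## 1. Introduction

We consider a Gaussian symmetric matrix with a field $h_i$ added to its $i$-th diagonal entry. For weak fields, the lowest eigenvector is spread over all $N$ sites. For strong fields, a finite part of its norm can collect on the sites with the lowest fields, as in Bose–Einstein condensation [1, 2].

Ikeda [1] analysed this transition with replicas. For fields with density $P(h)\propto h^n$ on $[0,\Delta]$ and $n>1$, he located it at $\Delta_c=\sqrt{(n+1)/(n-1)}$. He predicted that the participation ratio PR vanishes there continuously for $n\le3$ and jumps for $n>3$. The calculation makes two assumptions. The fields take $M$ values, each $N/M$ times, with $N\to\infty$ before $M\to\infty$. The components of the eigenvector are treated as Gaussian.

The closest rigorous results are the following. For independent fields, Lee and Schnelli [3] proved partial localization above the critical coupling. Delocalization holds below it, and they left the transition itself open. For finitely many critical spikes, the limiting eigenvalues are known [4], and so are the overlaps of the eigenvectors with the spikes [5, 6]. Gaussian components and participation sums have been obtained in the bulk of the spectrum [7, 8].

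For complex matrices, Krajenbrink, Le Doussal and O'Connell [9] studied the extreme eigenvalue and the mean site occupations across the same transition. Claeys, Neuschel and Venker [10] treated the critical eigenvalue statistics at an interior zero of order $n>2$, and noted that $1<n\le2$ appears to be different.

Here we drop both assumptions of [1] for the Gaussian orthogonal ensemble (GOE). Theorem 1 gives a necessary and sufficient condition for the Gaussian approximation. Theorem 2 gives a different necessary and sufficient condition for the formula for PR, and says exactly when PR has a deterministic equivalent. In particular, $N/M\to\infty$ at any speed suffices, and for the levels used in [1] it is also necessary at $\Delta_c$. Theorem 3 gives the law of PR at $\Delta_c$ for independent fields. Theorem 4 shows that $P(h)$ fixes the size of the condensate but not how it is shared among sites.

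We use the method of random characteristics [11] and a Lindeberg replacement of sites. The function $Y$ below generalizes the Airy–Green function of Bykhovskaya, Gorin and Sodin [12]. The representation of an overlap as $1/Y'$ is the one used for finitely many spikes by Bao, Wang and Zhu [6]. Convergence of eigenvalues enters only as a tool, and the results we claim concern the eigenvector.

Section 2 defines the model. Section 3 treats arbitrary fields, and Section 4 applies the results to the distributions of [1]. Section 5 lists open points. One estimate is proved in the Appendix.

## 2. Model

Let $G$ be a GOE matrix. It is symmetric, and its entries $G_{ij}$, $i\le j$, are independent centred Gaussians of variance $1+\delta_{ij}$. For real numbers $h_1\le\dots\le h_N$, set
$$W=N^{-1/2}G+\operatorname{diag}(h_i).$$
In [1] the diagonal noise has the same variance as the other entries. We use the GOE, for which the disorder average in [1] is exact, and we do not treat the other convention.

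Let $x$ be the lowest eigenvector of $W$, with $\sum x_i^2=N$ and a uniformly random sign. Let $\mu>-h_1$ be the unique solution of
$$\sum_i q_i=N,\qquad q_i=(h_i+\mu)^{-2}.\tag{1}$$
The participation ratio and its replica prediction are
$$\mathrm{PR}=\Big(\frac1N\sum_i x_i^4\Big)^{-1},\qquad \mathrm{PR}_{\rm RS}=\Big(\frac3N\sum_i q_i^2\Big)^{-1}.$$
We define
$$\xi_i=\frac{x_i}{\sqrt{q_i}},\qquad w_i=\frac{q_i^2}{\sum_jq_j^2},\qquad \alpha_i=\frac{q_i^{1/2}}{(\sum_jq_j^{3/2})^{1/3}},\qquad v_i=\alpha_i\xi_i .$$
Then $\sum\alpha_i^3=1$ and $w_1\ge\alpha_1^3$. The Gaussian approximation says that $\xi_i$ is standard normal. The error of the prediction is measured by
$$\mathcal R=\frac{\mathrm{PR}_{\rm RS}}{\mathrm{PR}}=\frac13\sum_iw_i\xi_i^4=\frac{\sum_iv_i^4}{3\sum_i\alpha_i^4}.\tag{2}$$
Every positive decreasing list with $\sum\alpha_i^3=1$ comes from a model: take $q_i\propto\alpha_i^2$ and $h_i=q_i^{-1/2}$.

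In a sequence of models, the size and the fields may vary arbitrarily. We write $\Rightarrow$ for convergence in law.

## 3. Theory

### 3.1 Rescaling and removal of sites

For a finite, possibly empty, list $\alpha$ of positive numbers and for $\tau\ge0$, put $t=\tau+\sum\alpha_i^2$ and $S=\sum\alpha_i$. Define
$$H_{\alpha,\tau}=\sqrt t\,G+t\operatorname{diag}(1/\alpha_i)+S,\qquad \omega_{\alpha,\tau}(z)=\operatorname{tr}(H_{\alpha,\tau}-z)^{-1}+\frac{z-S}{t}.$$
For the list of a model, $H_{\alpha,0}=\sqrt{tN}(W+\mu)+S$. Its lowest eigenvector is $v=\sqrt{t/N}\,x$.

We always assume that $B^{-1}\le\tau+\sum\alpha_i^3\le B$ for a fixed $B$. Positive constants $c,C,k_0$ may depend on $B$, but not on the list or its length.

The function $\omega$ is a Herglotz function: it is analytic with nonnegative imaginary part in the upper half-plane. We use three standard facts about such functions.

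- They are bounded by $C|\omega(\mathrm i)|$ on each compact subset of the half-plane.
- They satisfy $|\omega'(z)|\le\operatorname{Im}\omega(z)/\operatorname{Im}z$.
- Their locally uniform convergence implies vague convergence of their spectral measures.

Remove a set $I$ of $m$ sites. Put $\mathsf a=\operatorname{diag}(\alpha_i)_{i\in I}$ and $A=\operatorname{tr}\mathsf a$. The remaining minor is $H_{\alpha',\tau'}+A$, where $\alpha'$ is the remaining list and $\tau'=\tau+\operatorname{tr}\mathsf a^2$. Write $\omega=\omega_{\alpha',\tau'}$ and $b=1/t$, and let $\lambda_1\le\lambda_2\le\cdots$ be the poles of $\omega$. In the eigenbasis of the minor, the Schur complement formula gives
$$t\,(H_{\alpha,\tau}-A-z)^{-1}_{II}=(\mathsf a^{-1}-Y(z))^{-1},$$
where
$$Y(z)=\omega(z)\mathbb 1+\sqrt b\,G'+\sum_j\frac{g_jg_j^{T}-\mathbb 1}{\lambda_j-z}.\tag{3}$$
Here $G'$ is an $m\times m$ GOE matrix and the $g_j$ are standard normal vectors in $\mathbb R^m$. They are independent of each other and of $\omega$. It follows that
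$$\omega_{\alpha,\tau}(z+A)=\omega(z)-\partial_z\log\det(\mathbb 1-\mathsf aY(z)),\tag{4}$$
$$t\,(H_{\alpha,\tau}-A-z)^{-1}_{II}=\mathsf a+\mathsf aZ(z)\mathsf a,\qquad Z=(\mathbb 1-Y\mathsf a)^{-1}Y.\tag{5}$$
For a model, the spectral measure of $Z$ therefore has mass $(\xi_i\xi_j)_{i,j\in I}$ at the lowest eigenvalue of $H_{\alpha,0}-A$. If $I=\{i\}$, then
$$v_i^2=1/Y'(y_*),\qquad\text{where } y_*<\lambda_1\text{ solves }Y(y_*)=1/\alpha_i.\tag{6}$$

Given $\omega$, the mean of $Y$ is $\omega\mathbb 1$. Each joint cumulant of order $r\ge2$ of entries of $Y(z_1),\dots,Y(z_r)$ is a universal multiple of the divided difference
$$\omega[z_1,\dots,z_r]=b\,1_{r=2}+\sum_j\prod_{l=1}^r(\lambda_j-z_l)^{-1}.\tag{7}$$
For $m=1$ the covariance is $2\omega[z_1,z_2]$.

### 3.2 A uniform bound below the spectrum

For $k\ge1$, set
$$s_j=\sum_i\Big(\frac{\alpha_i}{1+k\alpha_i}\Big)^j,\qquad \kappa=t-s_2,\qquad \psi(k)=tk+s_1-S=\tau k+k^2\sum_i\frac{\alpha_i^3}{1+k\alpha_i}.$$

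**Lemma 1.** *Let $H=H_{\alpha,\tau}$ and $\omega=\omega_{\alpha,\tau}$, and let $k\ge k_0$. Then $c\le\kappa\le Ck$. Outside an event of probability $Ce^{-c\kappa\sqrt k}$, there is a real $y<\lambda_{\min}(H)$ such that*
$$|y+\psi(k)|\le1,\qquad|\omega(y)+k|\le1,\qquad \frac c\kappa\le\omega'(y)\le\frac C\kappa,$$
$$\operatorname{tr}(H-y)^{-4}\le\frac{C}{k\kappa^4},\qquad\lambda_{\min}(H)-y\le\frac{C\kappa^2}{s_3}.$$

The proof is in the Appendix. For this $y$ we have $|y|\le Ck^2$ and
$$|\omega(\mathrm i)-\omega(y)|\le|\mathrm i-y|(1+|\mathrm i-y|)\,\omega'(y)\le Ck^4 .$$
Thus each moment of $\omega(\mathrm i)$ is bounded uniformly. For $m=1$, the variable $Y(\mathrm i)-\omega(\mathrm i)$ is conditionally a quadratic polynomial in Gaussians, with second absolute moment $2\operatorname{Im}\omega(\mathrm i)$. Hence
$$\mathbb E|\omega(\mathrm i)|^l+\mathbb E|Y(\mathrm i)|^l\le C_l\qquad(l\ge1).\tag{8}$$
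The lemma also shows that $\lambda_{\min}(H)$ is tight from below. It is tight from above if $\sum\alpha_i^3\ge c$, because then $s_3\ge ck^{-3}$.

### 3.3 Passing to the limit

Sort each list in decreasing order and pad it with zeros. Call a sequence of pairs $(\alpha,\tau)$ *convergent* if
$$\alpha_i\to\bar\alpha_i\ \text{ for each }i,\qquad\tau\to\bar\tau,\qquad\sum\alpha_i^3\to\gamma+\sum\bar\alpha_i^3 .$$
Here $\gamma\ge0$. Every sequence has a convergent subsequence. Put $T=\bar\tau+\sum\bar\alpha_i^2$ if $\gamma=0$, and $T=\infty$ otherwise. We will often use
$$\sum_{i>K}\alpha_i^4\le B\alpha_{K+1}\le CK^{-1/3}.\tag{9}$$

**Lemma 2.** *Along a convergent sequence, $\omega$ is tight for locally uniform convergence. Every limit in law has the following properties.*

*(a) Its spectral measure is $\sum_j\delta_{\lambda_j}$, where the poles $\lambda_j$ are bounded below and may be repeated. There is at least one pole if $\gamma+\sum\bar\alpha_i^3>0$, and then the lowest eigenvalue converges to the lowest pole.*

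*(b) Almost surely $\omega(y)\to-\infty$ as $y\to-\infty$, and the linear coefficient of $\omega$ is $b=1/T$.*

*(c) The function $Y$ converges jointly with $\omega$ to the function (3) built from the limit. If $\mathsf a$ converges, so do $Z$ and the right side of (4).*

*Proof.* Tightness follows from (8). Take a subsequence and an almost surely convergent representation of $\omega$ and $\lambda_{\min}\in(-\infty,\infty]$. Vague limits of counting measures are counting measures, so the tightness statements above give (a).

For fixed $k$, $\psi(k)$ tends to
$$\bar\psi(k)=\bar\tau k+\gamma k^2+k^2\sum_i\frac{\bar\alpha_i^3}{1+k\bar\alpha_i},$$
and $\bar\psi(k)/k\to T$ as $k\to\infty$. With probability at least $1-Ce^{-c\sqrt k}$, the conclusion of Lemma 1 holds for infinitely many members of the sequence. The points $y$ stay at distance at least $c$ from the spectrum, so the functions converge uniformly near them. By Borel–Cantelli, for all large integers $k$ the limit has a point $y_k$ with $|y_k+\bar\psi(k)|\le1$ and $|\omega(y_k)+k|\le1$. Since $\omega$ increases below its poles and $b=\lim_{y\to-\infty}\omega(y)/y$, this proves (b).

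In the limit $\sum(1+\lambda_j^2)^{-1}<\infty$, so (3) converges almost surely, locally uniformly away from the poles. The conditional cumulants (7) converge. They determine the conditional law, which has exponential moments. Hence $Y$ converges.

By (b), either $b>0$ or there are infinitely many poles. In both cases $\operatorname{Im}Y$ is almost surely positive definite. Thus $\mathbb 1-\mathsf aY$ is invertible for every diagonal $\mathsf a\ge0$, which completes (c). ∎

**Lemma 3.** *The limit law of $\omega$ is unique and depends only on $(\bar\alpha,\bar\tau,\gamma)$.*

*Proof.* A *test function* is a smooth function $F$ of the real and imaginary parts of finitely many values $\omega^{(l)}(z)$, $\operatorname{Im}z>0$, with all derivatives of polynomial growth. Put $\Phi_F(\alpha,\tau)=\mathbb EF(\omega_{\alpha,\tau})$. By (8), this is bounded uniformly. Define another test function by
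$$\mathcal LF=DF[\omega\omega'+\tfrac12\omega'']+\tfrac12\,\mathbb E_\eta D^2F[\eta,\eta],$$
where $\eta$ is centred, $\eta(\bar z)=\overline{\eta(z)}$, and $\mathbb E\,\eta(z)\eta(z')=2\omega[z,z,z',z']$.

*Changing $\tau$.* Let $X=H-S$, and let $\nabla^2$ be the Laplacian with GOE covariance. Gaussian integration by parts gives
$$\partial_\tau\mathbb Ef(X,t)=\mathbb E\big[(\partial_t+t^{-1}X\cdot\nabla-\tfrac12\nabla^2)f\big].$$
With $\zeta=z-S$ and $\mathsf m=\operatorname{tr}(X-\zeta)^{-1}$, we have
$$X\cdot\nabla\mathsf m=-\mathsf m-\zeta\mathsf m',\qquad\tfrac12\nabla^2\mathsf m=\mathsf m\mathsf m'+\tfrac12\mathsf m''.$$
So the operator sends $\omega=\mathsf m+\zeta/t$ to $-\omega\omega'-\omega''/2$. The derivative of $\omega$ in an independent GOE direction has the covariance of $\eta$. Therefore
$$\partial_\tau\Phi_F=-\Phi_{\mathcal LF}.\tag{10}$$

*Adding a site $a\le1$.* With $\omega=\omega_{\alpha,\tau+a^2}$, formula (4) reads
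$$\omega_{\alpha\cup a,\tau}(z)=\Big(\omega+\frac{aY'}{1-aY}\Big)(z-a).$$
Its expansion in $a$ begins
$$\omega+a(Y'-\omega')+a^2(\tfrac12\omega''-Y''+YY')+\cdots.$$
Since $|1-aY|\ge a\operatorname{Im}Y$, we have
$$\Big|\frac{Y'}{1-aY}\Big|=\Big|Y'+Y\frac{aY'}{1-aY}\Big|\le\frac{2|Y|}{\operatorname{Im}z}.$$
Hence $F(\omega_{\alpha\cup a,\tau})$ has an expansion to third order, with remainder at most $Ca^4(1+|\omega(\mathrm i)|+|Y(\mathrm i)|)^C$.

Now average over $Y$ given $\omega$. The first-order term vanishes. The second-order term is $\mathcal LF$, because $\mathbb E[Y^2\mid\omega]=\omega^2+2\omega'$ and $Y'-\omega'$ has the covariance of $\eta$. By (7), the third-order term is a test function $F_3$ that depends only on $F$. Passing from $\tau+a^2$ to $\tau$ by (10) cancels the second-order term. We obtain
$$\Phi_F(\alpha\cup a,\tau)=\Phi_F(\alpha,\tau)+a^3\Phi_{F_3}(\alpha,\tau)+O(a^4).\tag{11}$$

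*Splitting a site.* Replace a small site $a$ by sites $a_1,\dots,a_r$ with $\sum a_j^3=a^3$. Add them one at a time, and apply (11) to both $F$ and $F_3$. During these additions $\Phi_{F_3}$ changes by $O(a^3)$. So the replacement changes $\Phi_F$ by $O(a^4)$.

Two lists with the same sum of cubes can be split into a common list, since two partitions of an interval have a common refinement. If all their entries are at most $\delta$, their values of $\Phi_F$ thus differ by $O(\delta)$. Small differences in $\tau$ or in the sum of cubes are absorbed by (10) and (11). This proves the lemma when $\bar\alpha=0$.

If finitely many $\bar\alpha_i$ are positive, remove those sites and apply Lemma 2(c). In general, split all sites beyond the $K$-th into pieces whose sizes tend to zero along the sequence. By (9), this changes $\Phi_F$ by $O(K^{-1/3})$, and the previous case applies. Let $K\to\infty$. ∎

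### 3.4 The ground state

We return to models, so that $\tau=0$ and $\gamma=1-\sum\bar\alpha_i^3$.

**Lemma 4.** *Consider a convergent sequence of models.*

*(a) The components $\xi_i$ with $\bar\alpha_i>0$ converge in finite-dimensional distributions. Their limit law depends only on $\bar\alpha$, and each limit is almost surely nonzero.*

*(b) Take a fixed number of distinct sites, which may vary along the sequence, with $\alpha_i\to0$. Their components $\xi_i$ converge to independent standard normals.*

*Proof.* We first show that the lowest pole of the limit of $\omega_{\alpha,0}$ has spectral mass one.

If $\bar\alpha=0$, Lemma 3 lets us take $h=0$, for which $H=N^{1/6}(G+2\sqrt N)$. The lowest eigenvalues of this matrix converge jointly to those of the stochastic Airy operator [13], which are almost surely distinct [4].

If $\bar\alpha_i>0$, remove site $i$. Below the poles of the limiting $\omega$, the function $Y$ increases strictly to $+\infty$. It starts from $-\infty$, because $\omega(y)\to-\infty$ while the conditional variance $2\omega'(y)$ stays bounded. So $Y=1/\bar\alpha_i$ has exactly one root $y_*$ there, and $0<Y'(y_*)<\infty$. By (4), this root gives the lowest pole, with mass one.

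Thus a small interval around the lowest pole eventually contains only the lowest eigenvalue. Now remove the sites named in (a) or (b). By Lemmas 2 and 3, $Z$ converges, and so does its mass $(\xi_i\xi_j)$ in that interval. The random sign turns this into convergence of $(\xi_i)$.

In case (a), formula (6) holds in the limit, so $v_i\ne0$. In case (b), the limit has $\mathsf a=0$ and $Z=Y$, whose mass at the lowest pole is $g_1g_1^T$. ∎

To sum over sites we need a uniform bound. Let $Y_i$ be (3) for $I=\{i\}$, and put $U_i=|Y_i(\mathrm i-\alpha_i)|$. Each moment of $U_i$ is uniformly bounded. If $E$ is the lowest eigenvalue of $H_{\alpha,0}$, the imaginary part of (5) gives
$$\xi_i^2\le2(1+E^2)U_i\qquad\text{whenever }\alpha_iU_i\le\tfrac12.\tag{12}$$
The variable $E$ is tight. The probability that $\alpha_iU_i>1/2$ at some site with $\alpha_i\le\delta$ is at most $C\sum_{\alpha_i\le\delta}\alpha_i^4\le C\delta$.

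This yields a law of large numbers. Let $c_i\ge0$ be deterministic, with $\sum c_i\le1$, $\max c_i\to0$ and $\max\{\alpha_i:c_i>0\}\to0$. Then, in probability,
$$\sum_ic_i(\xi_i^2-1)\to0,\qquad\sum_ic_i(\xi_i^4-3)\to0.\tag{13}$$
Indeed, by (12), truncating the powers of $\xi_i$ at a large constant changes the sums little. For the truncated variables, Lemma 4(b) gives convergence of the means and vanishing of the covariances. This is uniform over sites and pairs, since the lemma allows any choice of them. Chebyshev's inequality gives (13).

**Lemma 5.** *Let $v_i$ denote the limiting components along a convergent sequence of models. Then*
$$\mathcal R\Rightarrow1+\frac13\sum_i\bar w_i(g_i^4-3)\qquad\text{if }\bar\alpha_1=0\text{ and each }w_i\to\bar w_i,\tag{14}$$
*with independent standard normals $g_i$, and*
$$\mathcal R\Rightarrow\frac{\sum_iv_i^4}{3\sum_i\bar\alpha_i^4}<\infty\qquad\text{if }\bar\alpha_1>0.\tag{15}$$
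*If $T<\infty$, then $\sum v_i^2=T$. If $0<\bar\alpha_i<1$, the support of $v_i^2$ is $[0,T]$ when $T<\infty$, and is unbounded when $T=\infty$.*

*Proof.* For (14), apply Lemma 4(b) to the first $K$ sites and (13) to the others, with $K\to\infty$ slowly. For (15), apply Lemma 4 to the first $K$ sites, and bound the others by (9) and (12).

If $T<\infty$, then $\gamma=0$. We may therefore compute the limit along the normalized finite truncations of $\bar\alpha$. For these models $\sum v_i^2=t\to T$, and (12) makes the tails of this sum uniformly small. So $\sum v_i^2=T$ in the limit.

For the last claim, remove site $i$, which does not change $T$, and condition on the limiting $\omega$. It has a pole because $\bar\alpha_i<1$. Fix $y<\lambda_1$ and put $d=1/\bar\alpha_i-\omega(y)$. If $b=0$, take $y$ so negative that $d>0$.

We claim that, with positive probability, $Y$ is arbitrarily close to $\omega+d$ on a small disc around $y$. Choose $J$ so that the terms $j>J$ of (3) have a small sum there with probability at least $1/2$. Independently of these terms, impose $g_j^2\approx1$ for $j<J$, together with the following conditions.

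- If $b>0$, impose $g_J^2\approx1$ and $\sqrt b\,G'\approx d$.
- If $b=0$, there are infinitely many poles. Take $\lambda_J$ large and impose $g_J^2-1\approx d\lambda_J$.

These events have positive probability, which proves the claim. By (6), $1/\omega'(y)$ then lies in the conditional support of $v_i^2$. As $y$ runs from $-\infty$ to $\lambda_1$, this number decreases continuously from $T$ to $0$. ∎

### 3.5 Range of the Gaussian approximation and of the replica formula

**Theorem 1.** *Along any sequence of deformed GOE models, $\xi_1$ converges to a normal law if and only if $\alpha_1\to0$. In that case any fixed number of the $\xi_i$ are asymptotically independent standard normals.*

*Proof.* Sufficiency is Lemma 4(b). For necessity, take a convergent subsequence with $\bar\alpha_1>0$. Remove site 1, apply Lemma 1 to the remaining matrix, and condition on that matrix and on the point $y$.

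For $c_j\ge0$ and $Q=\sum c_j(g_j^2-1)$, each of the events
$$Q\ge2\|c\|_2\sqrt s+2\|c\|_\infty s,\qquad Q\le-2\|c\|_2\sqrt s$$
has probability at most $e^{-s}$ [14].

The variable $Y(y)$ has mean at most $1-k$ and variance at most $C/\kappa$. Its coefficients satisfy $(\lambda_j-y)^{-1}\le C/\kappa$. The variable $Y'(y)$ has mean $\omega'(y)\ge c/\kappa$, and its coefficients have squared norm at most $C/(k\kappa^4)$. Therefore
$$\mathbb P(Y(y)\ge0)\le Ce^{-ck\kappa},\qquad\mathbb P\big(Y'(y)\le\omega'(y)/2\big)\le e^{-ck\kappa^2}.$$
If neither event occurs, then $y_*>y$. Since $Y'$ increases, (6) gives $v_1^2\le C\kappa$. Thus, for every $k\ge k_0$,
$$\mathbb P(v_1^2>C\kappa)\le Ce^{-c\kappa\sqrt k}.$$
For fixed $k$, $\kappa$ has a limit $\bar\kappa\ge c$. A nondegenerate normal limit would have $\mathbb P(v_1^2>2C\bar\kappa)\ge c'e^{-C'\bar\kappa}$, with constants independent of $k$. This is impossible for large $k$. The limit is symmetric and nonzero, so it is not degenerate either. ∎

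**Theorem 2.** *The following statements hold for the deformed GOE with arbitrary deterministic fields.*

*(a) For each $\epsilon>0$ there is $C$ such that $\mathbb P(C^{-1}\le\mathcal R\le C)\ge1-\epsilon$ for all $N$ and $h$.*

*(b) Along any sequence, $\mathrm{PR}/\mathrm{PR}_{\rm RS}\to1$ in probability if and only if $w_1\to0$. Likewise, $\mathrm{PR}/\mathrm{PR}_{\rm RS}\to3$ if and only if $\alpha_1\to1$.*

*(c) For each $\delta>0$ there is $c>0$ such that every model with $w_1\ge\delta$ and $\alpha_1\le1-\delta$ satisfies*
$$\inf_{a>0}\ \mathbb P\big(|\mathrm{PR}/a-1|>c\big)\ge c .$$

*Proof.* Any sequence has a subsequence on which all $\alpha_i$ and $w_i$ converge. By Lemmas 4 and 5, $\mathcal R$ then converges to a variable in $(0,\infty)$. This proves (a). There are four cases.

1. If $\bar w_1=0$, then $\bar\alpha_1=0$, and the limit (14) equals $1$.
2. If $\bar\alpha_1=0<\bar w_1$, the limit (14) is not constant.
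3. If $\bar\alpha_1=1$, then $T=1$ and $v_1^2=1$. The limit (15) equals $1/3$.
4. If $0<\bar\alpha_1<1$, the limit (15) is not constant. For $T=\infty$ it is unbounded. For $T<\infty$ we have $v_1^4\le\sum v_i^4\le v_1^4+(T-v_1^2)^2$. So the sum is near $T^2$ when $v_1^2$ is near $T$, and below $2T^2/3$ when $v_1^2$ is near $T/2$. Both events have positive probability.

This proves (b). If (c) failed, some sequence satisfying its hypotheses would have $\mathcal R/a_N\to1$ in probability, with deterministic $a_N$. A subsequence falls under case 2 or case 4, which is a contradiction. ∎

## 4. Results

### 4.1 Single delta peak and blocks

For equal fields, $q_i=1$ and $w_1=1/N$. Theorem 2 gives $\mathrm{PR}\to1/3$, the known value for a uniform vector on the sphere.

For the block model of [1], $w_1\le M/N$. Hence the replica formula, with $\mu$ given by (1), is exact whenever $N/M\to\infty$. This holds at any speed and for any choice of the levels.

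### 4.2 Binary distribution

Let $L$ fields equal $0$ and the others equal $\Delta>0$. If $L\to\infty$, the replica formula is exact. Now fix $L$.

For $\Delta=1-sN^{-1/4}$ with $s>0$, equation (1) gives $\mu\sim sN^{-1/4}$. Then $\alpha_1\to0$, and (14) yields
$$\mathrm{PR}^{-1}\Rightarrow3+s^{-4}\sum_{i=1}^Lg_i^4 .$$
The jump from $1/3$ to $0$ thus takes place on the scale $N^{-1/4}$, where PR is random although the components are Gaussian. It is complete before the critical window of width $N^{-1/3}$ studied in [4, 5, 6] is reached.

At $\Delta=1$, equation (1) gives $\mu^3\sim L/(2N)$ and $\alpha_1^3\to2/(3L)$. Here PR is of order $N^{-1/3}$, and Theorem 2(c) applies.

### 4.3 Continuous distribution: the transition point

Let $P(h)=(n+1)h^n/\Delta^{n+1}$ on $[0,\Delta]$, with $n>1$. Put $\beta=1/(n+1)$, so that $\Delta_c^2=1/(1-2\beta)$. Let $\Gamma_1<\Gamma_2<\cdots$ be a Poisson process of rate one, independent of $G$, and put $\chi_i=\Gamma_i^\beta$. We realize $N$ independent fields, in increasing order, as $h_i=\Delta\chi_i/\chi_{N+1}$.

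**Theorem 3.** *Take independent fields with density $P$ and $\Delta=\Delta_c$, and let $N\to\infty$.*

*(a) If $n>3$, then $\mathrm{PR}\to\dfrac{(n+1)(n-3)}{3(n-1)^2}$ in probability.*

*(b) If $n=3$, then $\mathrm{PR}\cdot\log N\to4/3$ in probability.*

*(c) If $2\le n<3$, then*
$$N^{-\frac{3-n}{n+1}}\,\mathrm{PR}^{-1}\Rightarrow\Delta_c^{-4}\sum_i\frac{g_i^4}{\chi_i^4},$$
*with independent standard normals $g_i$. The limit is a positive stable variable of index $(n+1)/4$.*

*(d) If $1<n<2$, let $\nu>-\chi_1$ be the unique solution of*
$$\sum_i\big[\chi_i^{-2}-(\chi_i+\nu)^{-2}\big]=D,\qquad D=\lim_{N\to\infty}\Big(\sum_{i\le N}\chi_i^{-2}-\frac{N^{1-2\beta}}{1-2\beta}\Big).$$
*Then*
$$N^{-\frac{3-n}{n+1}}\,\mathrm{PR}^{-1}\Rightarrow\Delta_c^{-4}\sum_i\frac{\xi_i^4}{(\chi_i+\nu)^4}.$$
*Given $\Gamma$, the $\xi_i$ have the law of Lemma 4(a), with $\bar\alpha_i\propto(\chi_i+\nu)^{-1}$ and $\sum\bar\alpha_i^3=1$.*

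*For almost every $\Gamma$, the component $\xi_1$ is conditionally asymptotically normal if and only if $n\ge2$. The limits in (c) and (d) remain random given $\Gamma$.*

*Proof.* Condition on $\Gamma$ and write $\mu=\Delta_c\nu_N/\chi_{N+1}$. Equation (1) becomes
$$f_N(\nu_N):=\sum_{i\le N}\big[\chi_i^{-2}-(\chi_i+\nu_N)^{-2}\big]=\sum_{i\le N}\Gamma_i^{-2\beta}-\frac{N\Gamma_{N+1}^{-2\beta}}{1-2\beta}=:D_N,$$
and
$$\mathrm{PR}^{-1}=\frac{\Gamma_{N+1}^{4\beta}}{N\Delta_c^4}\sum_{i\le N}\frac{\xi_i^4}{(\chi_i+\nu_N)^4}.\tag{16}$$
Almost surely $\Gamma_i=i+O(i^{1/2+\epsilon})$ for every $\epsilon>0$. Comparison with $\sum i^{-2\beta}$ shows that $D_N=O(1+N^{1/2-2\beta+\epsilon})$. If $\beta>1/4$, it also shows that $D$ exists and that $D_N\to D$.

Suppose that $n\ge2$, that is, $\beta\le1/3$. The sum $\sum_{i\le N}\chi_i^{-3}$ diverges and is at least $cN^{1-3\beta}$, so it dominates $D_N$. For small fixed $\delta>0$,
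$$\pm f_N(\pm\delta)\ge c\delta\sum_{i\le N}\chi_i^{-3}.$$
Since $f_N$ increases, $\nu_N\to0$, and hence $\alpha_1\to0$.

For $n>3$ we have $\sum_{i\le N}\chi_i^{-4}\sim N^{1-4\beta}/(1-4\beta)$, and for $n=3$ this sum is asymptotic to $\log N$. In both cases $w_1\to0$, so Theorem 2(b) and (16) give (a) and (b). For $2\le n<3$ the sum converges, and (14) gives (c). The limit $\sum g_i^4\Gamma_i^{-4\beta}$ is the LePage series of a stable law of index $1/(4\beta)$ [15].

Suppose that $1<n<2$. Then $\sum\chi_i^{-3}<\infty$ and $\sum\chi_i^{-2}=\infty$. So $f_N$ converges locally uniformly to a continuous increasing bijection from $(-\chi_1,\infty)$ onto $\mathbb R$. Hence $\nu_N\to\nu$, and the models converge with the stated $\bar\alpha$. Formulas (15) and (16) give (d).

The last two assertions follow from Theorem 1 and from cases 2 and 4 in the proof of Theorem 2. ∎

The levels used in [1] are instead $\Delta(j/M)^\beta$, for $0\le j<M$. Take $\Delta=\Delta_c$, fix $L=N/M$, and write $\mu=\Delta_c\nu M^{-\beta}$. With $\zeta$ the Riemann zeta function, equation (1) becomes
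$$\sum_{j=1}^{M-1}\big[j^{-2\beta}-(j^\beta+\nu)^{-2}\big]=\nu^{-2}+\zeta(2\beta)+o(1).$$
For $n<2$, $\nu$ has a positive limit and $\sum j^{-3\beta}$ converges. For $n\ge2$, we get $\nu\to0$ and $\nu^{-3}\sim2\sum_{j=1}^{M-1}j^{-3\beta}$, so $\alpha_1^3\to2/(3L)$.

In both cases $0<\bar\alpha_1<1$, and Theorem 2(c) applies. Thus, for these levels at $\Delta_c$ and for every $n>1$, the replica formula is asymptotically exact if and only if $N/M\to\infty$.

For $n>2$ and fixed $L$ we also have $\mu\asymp N^{-1/3}$, so PR is of order $N^{-1/3}$ by Theorem 2(a). Comparison with Theorem 3(a) shows that $P(h)$ alone does not decide whether PR vanishes at $\Delta_c$.

### 4.4 Continuous distribution: fragmented condensates

For $\Delta>\Delta_c$, the condensate fraction found in [1] is $\rho=1-\Delta_c^2/\Delta^2$. A Bose condensate is said to be of type I, II or III when finitely many, infinitely many or no states are macroscopically occupied [16]. All three types occur here, with the same $P(h)$.

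**Theorem 4.** *Let $n>1$ and $\Delta>\Delta_c$. Let $\pi_1\ge\pi_2\ge\dots\ge0$ have sum $\Pi\le\rho$. There are positive deterministic fields, with empirical distribution converging to $P$, for which the following hold.*

*(a) The weight $N^{-1}\sum_{i\le\epsilon N}x_i^2$ tends to $\rho$ in probability, as $N\to\infty$ and then $\epsilon\to0$.*

*(b) The occupations $x_i^2/N$ converge jointly to variables $O_i$ with $\sum O_i=\Pi$. Almost surely, $O_i>0$ exactly when $\pi_i>0$. If $\Pi=0$, then $\max_ix_i^2/N\to0$ in probability.*

*(c) If $\pi_2>0$, each nonzero $O_i$ has support $[0,\Pi]$.*

*Proof.* Let $m=\lfloor\sqrt N\rfloor$. Put $h_i=q_i^{-1/2}$, where
$$q_i=C_N\Big[\Delta^{-2}(i/N)^{-2\beta}+N\pi_i+\frac Nm(\rho-\Pi)1_{i\le m}\Big]$$
and $C_N$ makes $\sum q_i=N$. Then $\mu=0$, $C_N\to1$ and $q_i/N\to\pi_i$. Since $i\pi_i\to0$, we have $h_i\sim\Delta(i/N)^\beta$ uniformly for $i>\epsilon N$. This gives the limiting distribution $P$.

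By (13), the sites $i>\epsilon N$ carry the limiting weight $\Delta^{-2}\int_\epsilon^1s^{-2\beta}ds$. This tends to $1-\rho$, which proves (a).

If $\Pi=0$, Theorem 2(a) gives $\sum(x_i^2/N)^2=3\mathcal R\sum(q_i/N)^2\to0$. Otherwise put $\sigma^3=\sum\pi_i^{3/2}$. Then $\bar\alpha_i=\sqrt{\pi_i}/\sigma$, $\gamma=0$, $t\to\sigma^{-2}$ and $T=\Pi/\sigma^2$. Since $x_i^2/N=v_i^2/t$, Lemmas 4 and 5 give (b) and (c). ∎

## 5. Summary and discussions

For the deformed GOE, two numbers computed from the replica weights decide what can be predicted. The Gaussian approximation holds exactly when no site has a finite share of $\sum q_i^{3/2}$. The formula for PR holds exactly when no site has a finite share of $\sum q_i^2$. The only other regime in which PR has a deterministic equivalent is the one where a single site takes all of $\sum q_i^{3/2}$. For independent fields at the transition point, the first two conditions become $n\ge2$ and $n\ge3$.

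Three questions remain open here.

- The constant in Theorem 2(c) comes from compactness and is not explicit.
- The law in Theorem 3(d) is defined as a limit of finite Gaussian matrices. We have no closed form for it.
- The proofs use Gaussian entries. We expect Theorem 3 to hold for Wigner matrices with light tails, and the laws in Theorem 4 to depend on the entry distribution. We have proved neither statement.

## Appendix. Proof of Lemma 1

For the empty list, take $y=-\tau k$. Otherwise note that
$$\tau+k\sum_i\frac{\alpha_i^3}{1+k\alpha_i}\le\kappa\le\tau+2k\sum_i\alpha_i^3 .$$
Thus $c\le\kappa\le Ck$ and $\kappa\ge ks_3$. Also $s_{j+1}\le s_j/k$, $s_3\le C$ and $s_4\le s_2^2$. Define $\varepsilon>0$ by $\varepsilon^4=s_4+s_3^2/\kappa$. These inequalities give
$$\varepsilon^4\le C/k,\qquad\varepsilon^2\le Cs_2,\qquad\frac t{s_2}\varepsilon^2=\Big(1+\frac\kappa{s_2}\Big)\varepsilon^2\le C\kappa.\tag{17}$$

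Let $X_r=t\operatorname{diag}(1/\alpha_i)+S+\mathcal B_r$, where $\mathcal B$ is GOE Brownian motion. Then $X_t$ has the law of $H$. Define $y_r$ by
$$y_0=S-tk,\qquad\dot y_r=-p_1,\qquad p_j=\operatorname{tr}R^j,\qquad R=(X_r-y_r)^{-1}.$$
Initially $R>0$ and $p_j=s_j/t^j$. As long as $y_r$ stays below the spectrum, Itô's formula gives
$$\begin{aligned}dp_1&=p_3\,dr+dM_1,&dp_2&=(p_2^2+3p_4)\,dr+dM_2,\\dp_3&=(3p_2p_3+6p_5)\,dr+dM_3,\quad&dp_4&=(4p_2p_4+2p_3^2+10p_6)\,dr+dM_4.\end{aligned}$$
The local martingales satisfy $d\langle M_i,M_j\rangle=2ij\,p_{i+j+2}\,dr$. Put
$$\theta=t-\frac{rs_2}t,\qquad u=\frac{s_2}{tp_2},\qquad P_3=u^3p_3,\qquad P_4=u^4p_4 .$$
On $[0,t]$, $\theta$ decreases from $t$ to $\kappa$, and $\int_0^t\theta^{-2}dr=1/\kappa$. The three processes
$$V_2=\frac{u-\theta}\kappa,\qquad V_3=\log\frac{P_3}{s_3},\qquad V_4=\log\frac{P_4+\varepsilon^4}{s_4+\varepsilon^4}$$
start at zero. Stop when $|V_2|=1/2$, $|V_3|=1$ or $V_4=8e^2+1$. Until then,
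$$\theta/2\le u\le3\theta/2,\qquad p_3\asymp s_3\theta^{-3},\qquad\|R\|^4\le p_4\le C\varepsilon^4\theta^{-4}.\tag{18}$$
In particular, $y_r$ cannot reach the spectrum before the stopping time.

We next bound the drift and the quadratic variation rate of each $V_j$. First,
$$d(u-\theta)=\frac t{s_2}u^2\big[(8p_6/p_2-3p_4)\,dr-dM_2\big].$$
By (17), (18) and $p_6\le\min(p_2p_4,p_4^{3/2})$, both rates for $V_2$ are $O(\varepsilon^2\theta^{-2})$.

In $d\log P_3$ and $d\log P_4$, the terms $3p_2\,dr$ and $4p_2\,dr$ cancel against those from $d\log u$. We also have $p_{j+2}\le\|R\|^2p_j$ and $p_{2j+2}\le\|R\|^2p_j^2$. So both rates for $V_3$ and $V_4$ are $O(\|R\|^2)=O(\varepsilon^2\theta^{-2})$, apart from one drift term in $V_4$. That term contributes at most
$$\int\frac{2u^4p_3^2}{\varepsilon^4}\,dr\le\frac{8e^2s_3^2}{\kappa\varepsilon^4}\le8e^2 .$$

All remaining drifts and quadratic variations integrate to at most $C\varepsilon^2/\kappa\le C/(\kappa\sqrt k)$. For large $k_0$, these drifts contribute less than $1/4$. By the exponential martingale inequality, all three martingales stay below $1/4$ in absolute value, except with probability $Ce^{-c\kappa\sqrt k}$. Outside this exceptional event there is no stopping up to time $t$.

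Take $y=y_t$. Since $\theta_t=\kappa$ and $t=s_2+\kappa$, (18) gives
$$\omega'(y)=p_2+\frac1t\asymp\frac1\kappa,\qquad p_4\le\frac C{k\kappa^4},\qquad\lambda_{\min}-y\le\frac{p_2}{p_3}\le\frac{C\kappa^2}{s_3}.$$
Finally, integration by parts gives
$$y_t+\psi(k)=-\int_0^t(t-r)\,dp_1,\qquad\omega(y_t)+k=\int_0^t\frac rt\,dp_1 .$$
Both integrands are at most $C\theta$. Up to the stopping time, the drifts are therefore at most $Cs_3/\kappa\le C/k$. The quadratic variations are at most $C\varepsilon^4/\kappa\le C/(k\kappa)$. Hence both stopped integrals are at most $1$ in absolute value, except with probability $Ce^{-ck\kappa}$. ∎

## References

[1] H. Ikeda, Bose-Einstein-like condensation of deformed random matrix: a replica approach, arXiv:2208.01848.

[2] S. Franz, F. Nicoletti, G. Parisi and F. Ricci-Tersenghi, Delocalization transition in low energy excitation modes of vector spin glasses, *SciPost Phys.* **12** (2022) 016.

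[3] J. O. Lee and K. Schnelli, Extremal eigenvalues and eigenvectors of deformed Wigner matrices, arXiv:1310.7057.

[4] A. Bloemendal and B. Virág, Limits of spiked random matrices I, *Probab. Theory Relat. Fields* **156** (2013) 795; II, *Ann. Probab.* **44** (2016) 2726.

[5] Z. Bao and D. Wang, Eigenvector distribution in the critical regime of BBP transition, arXiv:2009.13143.

[6] Z. Bao, D. Wang and Y. Zhu, Eigenvector distribution of random matrices under critical finite-rank deformations, arXiv:2605.30779.

[7] L. Benigni, Eigenvectors distribution and quantum unique ergodicity for deformed Wigner matrices, arXiv:1711.07103.

[8] Y. V. Fyodorov, M. Shcherbina and T. Shcherbina, Eigenvector occupation statistics and extremes in the Rosenzweig–Porter model, arXiv:2611.12858.

[9] A. Krajenbrink, P. Le Doussal and N. O'Connell, Tilted elastic lines with columnar and point disorder, non-Hermitian quantum mechanics and spiked random matrices: pinning and localization, arXiv:2009.11284.

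[10] T. Claeys, T. Neuschel and M. Venker, Critical behavior of non-intersecting Brownian motions, arXiv:1912.02142.

[11] P. von Soosten and S. Warzel, Random characteristics for Wigner matrices, *Electron. Commun. Probab.* **24** (2019).

[12] A. Bykhovskaya, V. Gorin and S. Sodin, How weak are weak factors? Uniform inference for signal strength in signal plus noise models, preprint (2025).

[13] J. A. Ramírez, B. Rider and B. Virág, Beta ensembles, stochastic Airy spectrum, and a diffusion, *J. Amer. Math. Soc.* **24** (2011) 919.

[14] B. Laurent and P. Massart, Adaptive estimation of a quadratic functional by model selection, *Ann. Statist.* **28** (2000) 1302, Lemma 1.

[15] R. LePage, M. Woodroofe and J. Zinn, Convergence to a stable distribution via order statistics, *Ann. Probab.* **9** (1981) 624.

[16] M. van den Berg and J. T. Lewis, On generalized condensation in the free boson gas, *Physica A* **110** (1982) 550.
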